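\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\allowdisplaybreaks
\newcommand{\1}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hj}{\widehat{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Minimax oracular inequalities for one-step ahead sequential Super
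  Learning from short time series of many dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Consider a time series observed at $t$ dates and $n$ sites, the dependence
  between sites being described by a graph $\calG$. Ecoto, Bibaut and Chambaz
  showed that the one-step ahead sequential Super Learner competes with the
  best of $J$ algorithms as if it had $\max\{t,n/(t^{\beta}\deg(\calG))\}$
  independent observations, where $\beta$ is the exponent of their variance
  bound. We raise this number to the product $tn/\chi^{*}(\calG)$, where
  $\chi^{*}(\calG)\leq\deg(\calG)$ is the fractional chromatic number. We then
  obtain a finer remainder, the value of an explicit concave program, under a
  H\"older-type condition that requires no independence between sites. Up to a
  universal constant, no selection rule has a smaller remainder, whatever the
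  length of the series. This holds for every perfect graph, for every graph
  built from overlapping discs and administrative clusters, and for every
  correlation matrix of a latent Gaussian field. The Super Learner is thus
  minimax in all these models, without being told which one holds.
\end{abstract}

\section{Introduction}

\paragraph*{Super Learning from few dates and many sites.}

In order to forecast the cost of droughts in France, \citet{EBC}, hereafter
EBC, compare $J$ algorithms by their cumulated one-step ahead losses and keep
the best. Their data cover $t=23$ years and about $n=36{,}000$ cities. Their
main result (Theorem~1 of the arXiv version, whose numbering we use) bounds the
excess risk of the selected algorithm by $1+2a$ times that of the oracle, plus
a remainder. Up to iterated logarithms, the leading term of the remainder has
order
\begin{equation}
  \label{eq:EBC}
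  \left(\frac{\log J}{\max\{t,\ n/(t^{\beta}\deg(\calG))\}}\right)^{1/(2-\beta)}.
\end{equation}
Here $\deg(\calG)$ is one plus the largest degree of the dependency graph, and
$\beta\in(0,1]$.

\paragraph*{Statistical challenges.}

The bound \eqref{eq:EBC} leaves three questions open. First, it draws on the
dates or on the sites, and its second branch deteriorates as time passes. Do
the two sources of information multiply? Second, a single highly connected site
makes $\deg(\calG)$ as large as $n$, and so does a faint correlation between
all sites. Which feature of the dependence really matters? Third, could another
selection rule do better, especially one that knows how the sites depend on one
another? We answer the first question in full, and the other two for large
classes of dependence structures.

\paragraph*{Organization of the article.}

The results are stated in Section~\ref{sec:theory}, summarized in
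Section~\ref{subsec:summary} and compared with earlier work in
Section~\ref{subsec:comments}. Section~\ref{sec:cities} specializes them to
spatial data. Section~\ref{sec:discussion} describes their limits. All proofs
are in the appendix.

\section{New results for the one-step ahead sequential Super Learner}
\label{sec:theory}

We use the framework of EBC. The set of sites $\calA$ has $n$ elements. At time
$t$ one observes $\bar{O}_{t}=(O_{\alpha,t})_{\alpha\in\calA}$, of which
$\bar{Z}_{t}=(Z_{\alpha,t})_{\alpha\in\calA}$ is a fixed, possibly empty,
summary. Let $F_{t}:=\sigma(\bar{O}_{1},\ldots,\bar{O}_{t})$, with $F_{0}$
trivial, and let $\Exp_{t}$ be the conditional expectation given
$F_{t-1}^{+}:=F_{t-1}\vee\sigma(\bar{Z}_{t})$. A random variable is
\textit{$(\alpha,t)$-local} if it is measurable with respect to
$F_{t-1}^{+}\vee\sigma(O_{\alpha,t})$.

Call $p\in[0,1]^{\calA}$ \textit{admissible} if, for all $t\geq1$ and all
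bounded $(\alpha,t)$-local variables $f_{\alpha}$,
\begin{equation}
  \label{eq:holder}
  \Exp_{t}\Big[\exp\Big(\sum_{\alpha\in\calA}p_{\alpha}f_{\alpha}\Big)\Big]
  \leq\prod_{\alpha\in\calA}\big(\Exp_{t}[e^{f_{\alpha}}]\big)^{p_{\alpha}}
  \quad\text{almost surely.}
\end{equation}

\begin{assumption}
  \label{B1}
  The set $\calP\subset[0,1]^{\calA}$ is compact and convex, its elements are
  admissible, and $m:=n\max_{p\in\calP}\min_{\alpha}p_{\alpha}$ is positive.
\end{assumption}

By H\"older's inequality, the simplex always satisfies \textbf{\ref{B1}}, with
$m=1$. The next two models give larger sets (see Appendix~\ref{app:holder}).

\begin{description}
\item[Dependency graph $\calG$.] This is Assumption A1 of EBC: given
  $F_{t-1}^{+}$, each $O_{\alpha,t}$ is independent of the collection of
  time-$t$ observations at the other sites not adjacent to $\alpha$. Then
  \textbf{\ref{B1}} holds with $\calP(\calG)$, the convex hull of the indicator
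  vectors of the independent sets of $\calG$. In this case
  $m=n/\chi^{*}(\calG)\geq n/\deg(\calG)$, where $\chi^{*}$ is the fractional
  chromatic number.
\item[Latent Gaussian field $\Sigma$.] Here $\Sigma$ is a correlation matrix
  indexed by $\calA$. For each $t$ there is a matrix $X_{t}$, independent of
  $F_{t-1}^{+}$, with finitely many independent $N(0,\Sigma)$ columns, and
  $O_{\alpha,t}$ is measurable with respect to $F_{t-1}^{+}$ and row $\alpha$
  of $X_{t}$. Then \textbf{\ref{B1}} holds with
  $\calP(\Sigma):=\{p\geq0:\Sigma^{1/2}\diag(p)\Sigma^{1/2}\preceq I\}$, and
  $m=n/\lambda_{\max}(\Sigma)$.
\end{description}

\subsection{The Super Learner and its minimax oracular performances}
\label{subsec:SL}

\paragraph*{The one-step ahead sequential Super Learner.}

Algorithm $j\in\{1,\ldots,J\}$ produces $F_{t}$-measurable elements
$\theta_{j,t}$ of a parameter space $\Theta$. Given a loss $\ell$, its
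empirical risk and its risk are
\[
  \widehat{R}_{j,t}:=\frac{1}{tn}\sum_{\tau\leq t}\sum_{\alpha}
  \ell(\theta_{j,\tau-1})(O_{\alpha,\tau},Z_{\alpha,\tau}),\qquad
  \widetilde{R}_{j,t}:=\frac{1}{tn}\sum_{\tau\leq t}\sum_{\alpha}
  \Exp_{\tau}\big[\ell(\theta_{j,\tau-1})(O_{\alpha,\tau},Z_{\alpha,\tau})\big].
\]
The Super Learner selects a minimizer $\hj_{t}$ of $j\mapsto\widehat{R}_{j,t}$.
Fix a reference $\theta^{\circ}\in\Theta$ and let
\[
  \Delta_{j,\alpha,\tau}:=\big(\ell(\theta_{j,\tau-1})-\ell(\theta^{\circ})\big)
  (O_{\alpha,\tau},Z_{\alpha,\tau}),\quad
  h_{j,\alpha,\tau}:=\Exp_{\tau}[\Delta_{j,\alpha,\tau}],\quad
  \xi_{j,\alpha,\tau}:=\Delta_{j,\alpha,\tau}-h_{j,\alpha,\tau}.
\]
Let $\hH_{j,t}$ and $\tH_{j,t}$ be the averages of $\Delta_{j,\alpha,\tau}$ and
$h_{j,\alpha,\tau}$ over $\alpha\in\calA$ and $\tau\leq t$. Thus $\tH_{j,t}$ is
the excess risk of algorithm $j$, and an oracular inequality is an upper bound
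on
\[
  \calE_{t}(a,j):=\tH_{j,t}-(1+2a)\min_{k\leq J}\tH_{k,t}
\]
at $j=\hj_{t}$.

\paragraph*{Upper bounds.}

The next two conditions hold almost surely, for all $j,\alpha,\tau$.

\begin{assumption}
  \label{B2}
  For some $b>0$, $|\xi_{j,\alpha,\tau}|\leq b$.
\end{assumption}

\begin{assumption}
  \label{B3}
  For some $\beta\in(0,1]$ and $\gamma>0$, $h_{j,\alpha,\tau}\geq0$ and
  $\Exp_{\tau}[\xi_{j,\alpha,\tau}^{2}]\leq\gamma h_{j,\alpha,\tau}^{\beta}$.
\end{assumption}

\begin{theorem}[Dates and sites multiply]
  \label{thm:product}
  Under \textbf{\ref{B1}}, \textbf{\ref{B2}} and \textbf{\ref{B3}}, for all
  $a>0$, $x>0$ and $t\geq1$,
  \[
    \Prob\left[\exists t'\geq t:\calE_{t'}(a,\hj_{t'})\geq x\right]
    \leq2J\exp\left(-tm\min\left\{\frac{2x^{2-\beta}}{C_{1}(a)},
        \frac{x}{C_{2}(a)}\right\}\right),
  \]
  where $C_{1}(a):=2^{5-\beta}(1+a)^{2}\gamma/a^{\beta}$ and
  $C_{2}(a):=8(1+a)b/3$ are the constants of EBC.
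\end{theorem}

The number $m$ uses one point of $\calP$. The optimal remainder depends on the
whole set. For $a,w\in[0,1]$ and $s\geq0$, define
\begin{align}
  \notag
  \psi_{a}(w)&:=\min\left\{b\sqrt{w},\ (\gamma w/a^{\beta})^{1/(2-\beta)}\right\},
  \qquad\phi_{a}(w):=bw+\psi_{a}(w),\\
  \label{eq:rho}
  \rho_{a}(\calP,s)&:=\max\left\{\frac{1}{n}\sum_{\alpha}\phi_{a}(w_{\alpha}):
  w\in[0,1]^{\calA},\ \langle p,w\rangle\leq s\text{ for all }p\in\calP\right\},
\end{align}
where $\psi_{0}(w):=b\sqrt{w}$. The function $\phi_{a}$ is continuous, concave,
nondecreasing and zero at $0$. Hence $\rho_{a}(\calP,\cdot)$ is concave and
nondecreasing. For a graph, the constraint in \eqref{eq:rho} says that no
independent set has total weight above $s$.

\begin{theorem}[High probability oracular inequality]
  \label{thm:upper}
  Under \textbf{\ref{B1}}, \textbf{\ref{B2}} and \textbf{\ref{B3}}, for all
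  $a\in[0,1]$, $\delta\in(0,1)$ and $t\geq1$,
  \[
    \Prob\left[\calE_{t}(a,\hj_{t})>
      6\,\rho_{a}\left(\calP,\frac{\log(2J/\delta)}{t}\right)\right]\leq\delta.
  \]
\end{theorem}

\begin{corollary}[Oracular inequality in expectation]
  \label{cor:mean}
  Under the same assumptions, for all $a\in(0,1]$ and $t\geq1$,
  \[
    \Exp\left[\calE_{t}(a,\hj_{t})_{+}\right]
    \leq6\,\rho_{a}\left(\calP,\frac{\log(2eJ)}{t}\right)
    \leq6\left(\frac{\gamma\log(2eJ)}{a^{\beta}\,tm}\right)^{1/(2-\beta)}
    +\frac{6b\log(2eJ)}{tm}.
  \]
\end{corollary}

\paragraph*{A matching lower bound.}

Let $\calQ(\calG)$ be the set of $q\in\bbR_{+}^{\calA}$ whose sum over each
clique of $\calG$ is at most $1$. The \textit{imperfection ratio}
$\iota(\calG)\geq1$ is the least $\iota$ such that
$\calQ(\calG)\subset\iota\calP(\calG)$ \citep{GM}. It equals $1$ for perfect
graphs \citep{Chvatal}, such as disjoint unions of cliques, bipartite graphs
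and interval graphs. It is at most $7$ for the graphs of
Proposition~\ref{prop:discs} below. A \textit{selector} is any possibly
randomized function of $\bar{O}_{1},\ldots,\bar{O}_{t}$ with values in
$\{1,\ldots,J\}$.

\begin{theorem}[Minimax lower bound]
  \label{thm:lower}
  Let $J\geq2$, $t\geq1$, $a\in[0,1]$, $\delta\in(0,1/8]$, $\beta\in(0,1]$,
  $b>0$ and $\gamma\geq b^{2-\beta}$. Consider one of the following models:
  \begin{enumerate}
  \item[(i)] the laws with a given dependency graph $\calG$, with
    $\calP:=\calP(\calG)$ and $\iota:=\iota(\calG)$;
  \item[(ii)] the laws with a given latent Gaussian field $\Sigma$, with
    $\calP:=\calP(\Sigma)$ and $\iota:=1$;
  \item[(iii)] the laws that satisfy \textbf{\ref{B1}} with the set $\calP/2$,
    where $\calP\subset[0,1]^{\calA}$ is any given compact convex set
    containing the canonical basis, with $\iota:=1$.
  \end{enumerate}
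  There are a loss, $J$ algorithms and laws $\Prob_{1},\ldots,\Prob_{J}$ in the
  model, satisfying \textbf{\ref{B2}} and \textbf{\ref{B3}}, such that every
  selector $\check{j}$ obeys
  \[
    \max_{i\leq J}\Prob_{i}\left[\calE_{t}(a,\check{j})\geq\frac{1}{320\,\iota}\,
      \rho_{a}\left(\calP,\frac{\log(2J/\delta)}{t}\right)\right]>\delta.
  \]
  Under these laws the $\bar{O}_{\tau}$ are independent and identically
  distributed, and Assumptions A2--A5 of EBC hold with $b_{1}=b_{2}=b$,
  $v_{1}=b^{2}$ and the same $\beta,\gamma$.
\end{theorem}

\paragraph*{Removing the factor $1+2a$.}

At $a=0$, Theorem~\ref{thm:lower} confines all selectors to square-root rates.
For the strongly convex losses considered by EBC, averaging two algorithms is
enough to avoid this. Suppose that $\Theta$ is a convex set of real-valued
functions and that, pointwise, for some $a_{1},a_{2}>0$ and all
$\theta,\theta'\in\Theta$,
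\begin{equation}
  \label{eq:convex}
  |\ell(\theta)-\ell(\theta')|\leq a_{1}|\theta-\theta'|,\qquad
  D(\theta,\theta'):=\frac{\ell(\theta)+\ell(\theta')}{2}
  -\ell\Big(\frac{\theta+\theta'}{2}\Big)\geq\frac{a_{2}}{8}(\theta-\theta')^{2}.
\end{equation}
Let the index $jk$ denote the algorithm that outputs
$(\theta_{j,\tau}+\theta_{k,\tau})/2$. Let $(j_{t},k_{t})$ minimize
$Q_{t}(j,k):=2\widehat{R}_{jk,t}+\widehat{R}_{j,t}+\widehat{R}_{k,t}$ over
$\{1,\ldots,J\}^{2}$.

\begin{theorem}[Leading constant one]
  \label{thm:pair}
  Under \textbf{\ref{B1}} and \eqref{eq:convex}, for every $\delta\in(0,1)$,
  with probability at least $1-\delta$,
  \[
    \widetilde{R}_{j_{t}k_{t},t}\leq\min_{i\leq J}\widetilde{R}_{i,t}
    +\frac{18a_{1}^{2}}{a_{2}}\,\frac{\log(J^{3}/\delta)}{tm}
    \quad\text{for all }t\geq1.
  \]
\end{theorem}

\subsection{Summary of Section~\ref{subsec:SL}}
\label{subsec:summary}

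Write $\rho:=\rho_{a}(\calP,\log(2J/\delta)/t)$ and suppose
$\gamma\geq b^{2-\beta}$. For each perfect graph and each correlation matrix,
the smallest remainder that a selector can guarantee with probability
$1-\delta\geq7/8$ lies between $\rho/320$ and $6\rho$. The constants depend on
none of $t,n,J,\delta,a,\beta,\gamma,b$. The Super Learner achieves $6\rho$
without using $\calG$ or $\Sigma$.

In model (iii), Theorem~\ref{thm:upper} gives the remainder $12\rho$, because
$\rho_{a}(\calP/2,s)=\rho_{a}(\calP,2s)\leq2\rho_{a}(\calP,s)$. So the program
\eqref{eq:rho} is also the right one for a general set $\calP$.

\subsection{Comments}
\label{subsec:comments}

\paragraph*{Leveraging dates and sites together.}

Theorem~\ref{thm:product} implies both inequalities of EBC's Theorem~1. It
replaces $t$ by $tn/\chi^{*}(\calG)$ in the first one. It also removes the
stratification parameters $N,N'$ and the lower limits on $x$, and it covers all
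later dates at once. The effective sample size in \eqref{eq:EBC} is multiplied
by at least $\min\{n/\deg(\calG),t^{1+\beta}\}$.

The difference matters for short series. EBC show that their second bound is
termwise better than their first only if
$n/\deg(\calG)\geq2e^{2}8^{\beta}t^{1+\beta}$. For $t=23$ and $\beta=1$ this
threshold exceeds $62{,}000$, which is more than the number of French cities.
Theorem~\ref{thm:product} benefits from the sites as soon as $m>1$.

No better rate can be expressed through $\deg(\calG)$. Indeed, split $\calA$
into $\lceil n/d\rceil$ cliques of size at most $d\leq n$. This graph is
perfect, and the constant vector $\min\{1,sd/(2n)\}$ is feasible in
\eqref{eq:rho}. Thus
$\rho_{a}(\calP(\calG),s)\geq\frac12\phi_{a}(\min\{1,sd/n\})$, whereas
$\rho_{a}(\calP(\calG),s)\leq\phi_{a}(\min\{1,sd/n\})$ whenever
$\deg(\calG)\leq d$, by \eqref{eq:jensen} below.

\paragraph*{Related work.}

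EBC extend the single-series analysis of \citet{Benkeser}. Since then,
\citet{Malenica} have carried that analysis over to several series, with
asymptotics in time. \citet{SC} have applied EBC's results to quantile losses,
with a rate in which the number of sites does not appear. We know of no earlier
bound with the rate of Theorem~\ref{thm:product} in EBC's model, and of no
analogue of \eqref{eq:rho}.

For a single graph-dependent sample, the size $n/\chi^{*}(\calG)$ comes from
\citet{Janson}; see \citet{PRW}, \citet{RA} and the survey of \citet{ZA}. These
results do not give the product $tm$ here: $\theta_{j,\tau-1}$ depends on the
whole past, so losses at different dates may all be dependent. For independent
data, rates under a margin condition and the limits of selectors are classical
\citep{Lecue,JRT}. The criterion $Q_{t}$ is that of $Q$-aggregation
\citep{DRZ,LR}, restricted to midpoints. Optimal two-point aggregates for
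independent data are due to \citet{Audibert}, and \citet{KRV} study a midpoint
version. What Theorem~\ref{thm:pair} adds is the size $tm$ under sequential and
spatial dependence.

\paragraph*{A few details on the proofs.}

EBC turn Janson's tail inequality into moment bounds and average them over
time, which discards the cancellation between dates. We use instead the H\"older
step of Janson's proof inside an exponential supermartingale, in the manner of
\citet{Freedman}. For Theorem~\ref{thm:upper}, each site receives its own
exponent, and duality turns the best choice of exponents into \eqref{eq:rho}.
One may read $w_{\alpha}$ as the relative entropy needed at site $\alpha$ to
mislead the Super Learner by about $\phi_{a}(w_{\alpha})$. For
Theorem~\ref{thm:lower}, a second duality turns an optimal $w$ into a Gaussian
shift that is visible at each site but small overall. For graphs, the vectors
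involved form an orthonormal representation with a handle, in the sense of
\citet{Lovasz}.

\paragraph*{Comments on the assumptions.}

Assumptions \textbf{\ref{B2}} and \textbf{\ref{B3}} are weaker forms of EBC's
A3 (with $b=b_{2}$) and A4. EBC state theirs given $(Z_{\alpha,t},F_{t-1})$ and
pass to $F_{t-1}^{+}$ in their proof, appealing to their A2. We condition on
$F_{t-1}^{+}$ throughout. The two conventions agree if $O_{\alpha,t}$ is
independent of $\bar{Z}_{t}$ given $(Z_{\alpha,t},F_{t-1})$, for instance if
the summary is empty. Theorem~\ref{thm:product} needs the variance bound only
on average over the sites, which is how EBC use it.

The condition $\gamma\geq b^{2-\beta}$ is used only in the lower bound. It
holds in EBC's least-squares example with values in $[-B,B]$, where one can
take $\beta=1$, $b=8B^{2}$ and $\gamma=16B^{2}$. If it fails, apply
Theorem~\ref{thm:lower} with $b':=\gamma^{1/(2-\beta)}$ in place of $b$; this
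costs at most the factor $b/b'$.

\section{Dependence between cities}
\label{sec:cities}

\paragraph*{Geographical and administrative proximity.}

EBC attribute the edges of $\calG$ to physical proximity and to membership of
the same federation of municipalities. One way to formalize this gives graphs
that need not be perfect, but on which the Super Learner is still minimax up to
a universal constant.

\begin{proposition}
  \label{prop:discs}
  Give each city a closed disc in the plane, of any radius, and partition the
  cities into federations, of any sizes. Join two cities if their discs meet or
  if they belong to the same federation. Then $\iota(\calG)\leq7$.
\end{proposition}

\paragraph*{Unequal neighborhoods.}

In the graph model, let $d_{\alpha}$ be one plus the degree of $\alpha$. In the
Gaussian model, let $d_{\alpha}:=\sum_{\alpha'}|\Sigma_{\alpha\alpha'}|$. Set
$\bar{d}_{\beta}:=(n^{-1}\sum_{\alpha}d_{\alpha}^{1/(1-\beta)})^{1-\beta}$ for
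$0\leq\beta<1$, and $\bar{d}_{1}:=\max_{\alpha}d_{\alpha}$.

\begin{proposition}
  \label{prop:degrees}
  In both models, $\rho_{0}(\calP,s)\leq2b(\bar{d}_{0}s/n)^{1/2}$. If
  $a\in(0,1]$ and $\gamma\geq b^{2-\beta}$, then
  $\rho_{a}(\calP,s)\leq2\big(\gamma\bar{d}_{\beta}s/(a^{\beta}n)\big)^{1/(2-\beta)}$.
\end{proposition}

Unless $\beta=1$, a power mean of the degrees therefore replaces their maximum.
For example, take $\beta=1/2$, one federation of $n^{1/3}$ cities, and all
other cities isolated. Theorem~\ref{thm:product} gives the effective sample
size $tn^{2/3}$. Since $\bar{d}_{1/2}\leq\sqrt{2}$, Theorem~\ref{thm:upper}
gives $tn$.

\paragraph*{Long-range correlation.}

Place the cities on a square of $\mathbb{Z}^{2}$, and let them be driven by a
latent field with $|\Sigma_{\alpha\alpha'}|\leq C(1+\|\alpha-\alpha'\|)^{-\nu}$.
The dependency graph is in general complete, so \eqref{eq:EBC} gives the
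effective sample size $t$. Since
$\lambda_{\max}(\Sigma)\leq\max_{\alpha}d_{\alpha}$, our bounds give a size of
order at least $tn^{\nu/2}$ if $0<\nu<2$, and $tn$ if $\nu>2$.

\section{Discussion}
\label{sec:discussion}

The Super Learner of EBC needs no modification to use all the information
available for selection in the models above. Three limits should be noted. For
a general graph, our upper and lower bounds differ by the factor
$\iota(\calG)$, and we do not determine the minimax remainder when this factor
is large. The lower bound is a worst case over the losses allowed by the
assumptions, and a particular loss may be easier. Finally, as in EBC, the
quantity controlled is the cumulated risk of the selected algorithm. Its risk
at the next date would call for a stability assumption on the algorithms.

\begin{thebibliography}{99}
\small
\bibitem[Audibert(2007)]{Audibert} J.-Y. Audibert. Progressive mixture rules
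  are deviation suboptimal. \textit{NIPS}, 2007.
\bibitem[Benkeser et~al.(2018)]{Benkeser} D. Benkeser, C. Ju, S. Lendle and M.
  van der Laan. Online cross-validation-based ensemble learning.
  \textit{Stat. Med.}, 37, 2018.
\bibitem[Boucheron et~al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart.
  \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chen et~al.(2015)]{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved
  H\"older and reverse H\"older inequalities for Gaussian random vectors.
  \textit{Adv. Math.}, 280, 2015. arXiv:1306.2410.
\bibitem[Chv\'atal(1975)]{Chvatal} V. Chv\'atal. On certain polytopes
  associated with graphs. \textit{J. Combin. Theory B}, 18, 1975.
\bibitem[Dai et~al.(2012)]{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation
  optimal learning using greedy $Q$-aggregation. \textit{Ann. Statist.}, 40,
  2012.
\bibitem[Dudoit and van der Laan(2005)]{DvdL} S. Dudoit and M. van der Laan.
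  Asymptotics of cross-validated risk estimation in estimator selection and
  performance assessment. \textit{Stat. Methodol.}, 2, 2005.
\bibitem[Ecoto et~al.(2021)]{EBC} G. Ecoto, A. F. Bibaut and A. Chambaz.
  One-step ahead sequential Super Learning from short times series of many
  slightly dependent data, and anticipating the cost of natural disasters.
  arXiv:2107.13291, 2021.
\bibitem[Freedman(1975)]{Freedman} D. Freedman. On tail probabilities for
  martingales. \textit{Ann. Probab.}, 3, 1975.
\bibitem[Gerke and McDiarmid(2001)]{GM} S. Gerke and C. McDiarmid. Graph
  imperfection I. \textit{J. Combin. Theory B}, 83, 2001.
\bibitem[Janson(2004)]{Janson} S. Janson. Large deviations for sums of partly
  dependent random variables. \textit{Random Structures Algorithms}, 24, 2004.
\bibitem[Juditsky et~al.(2008)]{JRT} A. Juditsky, P. Rigollet and A. Tsybakov.
  Learning by mirror averaging. \textit{Ann. Statist.}, 36, 2008.
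\bibitem[Kanade et~al.(2022)]{KRV} V. Kanade, P. Rebeschini and T.
  Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds
  without the Bernstein condition. arXiv:2202.11461, 2022.
\bibitem[Lecu\'e(2007)]{Lecue} G. Lecu\'e. Optimal rates of aggregation in
  classification under low noise assumption. \textit{Bernoulli}, 13, 2007.
\bibitem[Lecu\'e and Rigollet(2014)]{LR} G. Lecu\'e and P. Rigollet. Optimal
  learning with $Q$-aggregation. \textit{Ann. Statist.}, 42, 2014.
\bibitem[Lov\'asz(1979)]{Lovasz} L. Lov\'asz. On the Shannon capacity of a
  graph. \textit{IEEE Trans. Inform. Theory}, 25, 1979.
\bibitem[Malenica et~al.(2021)]{Malenica} I. Malenica, R. V. Phillips, R.
  Pirracchio, A. Chambaz, A. Hubbard and M. van der Laan. Personalized online
  machine learning. arXiv:2109.10452, 2021.
\bibitem[Pelekis et~al.(2015)]{PRW} C. Pelekis, J. Ramon and Y. Wang.
  H\"older-type inequalities and their applications to concentration and
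  correlation bounds. arXiv:1511.07204, 2015.
\bibitem[Ralaivola and Amini(2015)]{RA} L. Ralaivola and M.-R. Amini.
  Entropy-based concentration inequalities for dependent variables.
  \textit{ICML}, 2015.
\bibitem[Sion(1958)]{Sion} M. Sion. On general minimax theorems.
  \textit{Pacific J. Math.}, 8, 1958.
\bibitem[Susmann and Chambaz(2023)]{SC} H. Susmann and A. Chambaz. Quantile
  Super Learning for independent and online settings with application to solar
  power forecasting. arXiv:2310.19343, 2023.
\bibitem[Tsybakov(2009)]{Tsybakov} A. Tsybakov. \textit{Introduction to
    Nonparametric Estimation}. Springer, 2009.
\bibitem[Zhang and Amini(2022)]{ZA} R.-R. Zhang and M.-R. Amini. Generalization
  bounds for learning under graph-dependence: a survey. arXiv:2203.13534, 2022.
\end{thebibliography}

\appendix

\section{Two classical H\"older arguments}
\label{app:holder}

\paragraph*{Dependency graphs.}

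This argument is due to \citet{Janson}. If $S$ is an independent set of
$\calG$, each $O_{\alpha,t}$ with $\alpha\in S$ is conditionally independent of
the collection of the others. By induction they are mutually independent given
$F_{t-1}^{+}$. Write $p\in\calP(\calG)$ as a convex combination
$\sum_{S}\pi_{S}\1_{S}$. H\"older's inequality gives
\[
  \Exp_{t}\big[e^{\sum_{\alpha}p_{\alpha}f_{\alpha}}\big]
  \leq\prod_{S}\Big(\Exp_{t}\big[e^{\sum_{\alpha\in S}f_{\alpha}}\big]\Big)^{\pi_{S}}
  =\prod_{\alpha}\big(\Exp_{t}[e^{f_{\alpha}}]\big)^{p_{\alpha}}.
\]
The identity $m=n/\chi^{*}(\calG)$ restates the definition of $\chi^{*}$. Next,
as in the Caro--Wei bound, order the sites uniformly at random and keep those
that precede all their neighbors. They form an independent set, which contains
$\alpha$ with probability $1/d_{\alpha}$. Hence
$(1/d_{\alpha})_{\alpha}\in\calP(\calG)$ and $m\geq n/\deg(\calG)$.

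\paragraph*{Gaussian fields.}

Theorem~1(i) of \citet{CDP} states the following. Let $(Y_{1},\ldots,Y_{k})$ be
a centered Gaussian vector whose covariance $T$ has blocks $T_{ij}$, and
suppose $T\preceq\diag(r_{1}T_{11},\ldots,r_{k}T_{kk})$. Then
$\Exp\prod_{i}g_{i}(Y_{i})\leq\prod_{i}(\Exp\,g_{i}(Y_{i})^{r_{i}})^{1/r_{i}}$
for all nonnegative measurable $g_{i}$.

The set $\calP(\Sigma)$ is closed and convex. Its defining condition is
equivalent to
\begin{equation}
  \label{eq:gauss}
  \diag(p)^{1/2}\,\Sigma\,\diag(p)^{1/2}\preceq I,
\end{equation}
which forces $p_{\alpha}\leq1$. Condition on $F_{t-1}^{+}$ and apply the
theorem to the rows of $X_{t}$ with $p_{\alpha}>0$, taking
$r_{\alpha}=1/p_{\alpha}$ and $g_{\alpha}=e^{p_{\alpha}f_{\alpha}}$. This
gives \eqref{eq:holder}. The value of $m$ is read off the definition of
$\calP(\Sigma)$. Finally $(1/d_{\alpha})_{\alpha}\in\calP(\Sigma)$, because
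$\diag(d)-\Sigma$ is diagonally dominant with nonnegative diagonal.

\section{Proofs}

We use Bernstein's bound \citep[Theorem~2.10]{BLM}: if $\Exp[\xi]=0$,
$|\xi|\leq b$ and $v=\Exp[\xi^{2}]$, then
\begin{equation}
  \label{eq:bernstein}
  \log\Exp[e^{\lambda\xi}]\leq\frac{\lambda^{2}v}{2(1-\lambda b/3)}
  \quad\text{for }0\leq\lambda<3/b.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:product}}

\paragraph*{Step 1: an algebraic decomposition.}

As in \citet{DvdL} and EBC, let
\[
  A_{j,t}^{\pm}:=\pm(1+a)(\hH_{j,t}-\tH_{j,t})-a\tH_{j,t}
  =\frac{1}{tn}\sum_{\tau\leq t}\sum_{\alpha}
  \big(\pm(1+a)\xi_{j,\alpha,\tau}-ah_{j,\alpha,\tau}\big).
\]
If $k$ minimizes $\tH_{k,t}$, then
$A_{\hj_{t},t}^{-}+A_{k,t}^{+}=\calE_{t}(a,\hj_{t})+(1+a)(\hH_{k,t}-\hH_{\hj_{t},t})$,
and the last term is nonnegative. Therefore, for every $a\geq0$,
\begin{equation}
  \label{eq:decomp}
  \calE_{t}(a,\hj_{t})\leq2\max_{j,\pm}A_{j,t}^{\pm}.
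\end{equation}

\paragraph*{Step 2: a supermartingale.}

\begin{lemma}
  \label{lem:ville}
  Assume \textbf{\ref{B1}}. Let each $\xi_{\alpha,\tau}$ be
  $(\alpha,\tau)$-local, with $\Exp_{\tau}[\xi_{\alpha,\tau}]=0$ and
  $|\xi_{\alpha,\tau}|\leq b$. For all $0<u\leq3/(2b)$ and $L>0$,
  \[
    \Prob\Big[\exists t\geq1:\frac{um}{n}\sum_{\tau\leq t}\sum_{\alpha}
    \big(\xi_{\alpha,\tau}-u\Exp_{\tau}[\xi_{\alpha,\tau}^{2}]\big)\geq L\Big]
    \leq e^{-L}.
  \]
\end{lemma}

\begin{proof}
  Choose $p\in\calP$ with all $p_{\alpha}\geq m/n$, and set
  $\lambda_{\alpha}:=um/(np_{\alpha})\leq u$. By \eqref{eq:holder} with
  $f_{\alpha}=\lambda_{\alpha}\xi_{\alpha,\tau}$, and then by
  \eqref{eq:bernstein},
  \[
    \log\Exp_{\tau}\Big[\exp\Big(\frac{um}{n}\sum_{\alpha}\xi_{\alpha,\tau}\Big)\Big]
    \leq\sum_{\alpha}p_{\alpha}\lambda_{\alpha}^{2}\Exp_{\tau}[\xi_{\alpha,\tau}^{2}]
    \leq\frac{u^{2}m}{n}\sum_{\alpha}\Exp_{\tau}[\xi_{\alpha,\tau}^{2}].
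  \]
  Since $F_{\tau-1}\subset F_{\tau-1}^{+}\subset F_{\tau}$, the exponential of
  the process in the statement is a nonnegative $(F_{t})$-supermartingale
  started at $1$. Ville's maximal inequality concludes.
\end{proof}

\paragraph*{Step 3: end of the proof.}

Fix $j$ and a sign, and set
\[
  u:=\min\left\{\frac{a^{\beta}(x/2)^{1-\beta}}{2(1+a)\gamma},\ \frac{3}{2b}\right\}.
\]
Suppose that $A_{j,t'}^{\pm}\geq x/2$ for some $t'\geq t$, and let
$y:=x/2+a\tH_{j,t'}\geq x/2$. The average of $\pm\xi_{j,\alpha,\tau}$ over
$\alpha$ and $\tau\leq t'$ is then at least $y/(1+a)$. By \textbf{\ref{B3}} and
concavity, the average of $u\Exp_{\tau}[\xi_{j,\alpha,\tau}^{2}]$ is at most
\[
  u\gamma\tH_{j,t'}^{\beta}\leq u\gamma(y/a)^{\beta}
  \leq u\gamma a^{-\beta}(x/2)^{\beta-1}y\leq\frac{y}{2(1+a)}.
\]
So the event of Lemma~\ref{lem:ville} occurs for the array
$\pm\xi_{j,\alpha,\tau}$, with
\[
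  L=\frac{tmux}{4(1+a)}
  =tm\min\left\{\frac{2x^{2-\beta}}{C_{1}(a)},\frac{x}{C_{2}(a)}\right\}.
\]
Use \eqref{eq:decomp} and a union bound over the $2J$ choices of $j$ and of the
sign.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

For $\kappa\geq0$, let
$\Lambda(\kappa):=\max_{0\leq w\leq1}\{3\phi_{a}(w)-\kappa w\}$.

\paragraph*{Step 1: a single site.}

\begin{lemma}
  \label{lem:site}
  Let $a\in[0,1]$ and $h\geq0$. If $\Exp[\xi]=0$, $|\xi|\leq b$ and
  $v:=\Exp[\xi^{2}]\leq\gamma h^{\beta}$, then for all $\kappa>0$,
  \[
    \kappa\log\Exp\big[e^{(1+a)\xi/\kappa}\big]-ah\leq\Lambda(\kappa).
  \]
\end{lemma}

\begin{proof}
  Let $Q$ be the law with density proportional to $e^{(1+a)\xi/\kappa}$, and
  let $K$ be its relative entropy with respect to the original law. The
  left-hand side equals $(1+a)\Exp_{Q}[\xi]-ah-\kappa K$. If $K\geq1$, this is
  at most $2b-\kappa\leq3\phi_{a}(1)-\kappa$. If $K=0$, it is at most
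  $0\leq\Lambda(\kappa)$. It remains to show that
  $(1+a)\Exp_{Q}[\xi]-ah\leq3\phi_{a}(K)$ when $0<K<1$.

  Jensen's inequality gives
  $\lambda\Exp_{Q}[\xi]\leq K+\log\Exp[e^{\lambda\xi}]$. Take
  $1/\lambda=b/3+r$ with $r>0$. By \eqref{eq:bernstein},
  $\Exp_{Q}[\xi]\leq bK/3+rK+v/(2r)$. Optimizing over $r$ and using $1+a\leq2$,
  \[
    (1+a)\Exp_{Q}[\xi]-ah\leq2bK/3+\big(\sqrt{8vK}-ah\big).
  \]
  The term in parentheses is at most $3b\sqrt{K}$, because $v\leq b^{2}$. If
  $a>0$, let $z:=(\gamma K/a^{\beta})^{1/(2-\beta)}$ and $y:=ah$. The same term
  is then at most $\sqrt{8}\,z(y/z)^{\beta/2}-y$. For $y\leq z$ this is at most
  $\sqrt{8}\,z$, and for $y\geq z$ it is at most $\sqrt{8zy}-y\leq2z$. The term
  is therefore at most $3\psi_{a}(K)$.
\end{proof}

\paragraph*{Step 2: all sites and all dates.}

Fix $j$, a sign, $p\in\calP$ and $\mu>0$. Write
$\xi_{\alpha,\tau}:=\pm\xi_{j,\alpha,\tau}$ and
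$h_{\alpha,\tau}:=h_{j,\alpha,\tau}$. We claim that
\begin{equation}
  \label{eq:onestep}
  \Exp_{\tau}\Big[\exp\Big(\frac{1}{\mu}\sum_{\alpha}
  \big\{(1+a)\xi_{\alpha,\tau}-ah_{\alpha,\tau}-\Lambda(\mu p_{\alpha})\big\}\Big)\Big]\leq1.
\end{equation}
The terms with $p_{\alpha}=0$ are nonpositive, since $\Lambda(0)\geq3b$. For
the others, apply \eqref{eq:holder} with
$f_{\alpha}=(1+a)\xi_{\alpha,\tau}/(\mu p_{\alpha})$. Then apply
Lemma~\ref{lem:site}, with $\kappa=\mu p_{\alpha}$, to the conditional law of
$\xi_{\alpha,\tau}$ given $F_{\tau-1}^{+}$. As $h_{\alpha,\tau}$ is
$F_{\tau-1}^{+}$-measurable, this proves \eqref{eq:onestep}.

Let $s:=\log(2J/\delta)/t$. Iterating \eqref{eq:onestep} and using Markov's
inequality gives
\begin{equation}
  \label{eq:markov}
  \Prob\Big[nA_{j,t}^{\pm}>\mu s+\sum_{\alpha}\Lambda(\mu p_{\alpha})\Big]
  \leq e^{-ts}=\frac{\delta}{2J}.
\end{equation}

\paragraph*{Step 3: duality.}

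The set $\mathcal{C}:=\{(\mu,\mu p):\mu>0,\ p\in\calP\}$ is convex. For
$(\mu,q)\in\mathcal{C}$, the threshold in \eqref{eq:markov} is the maximum over
$w\in[0,1]^{\calA}$ of
\[
  3\sum_{\alpha}\phi_{a}(w_{\alpha})+\mu s-\langle q,w\rangle.
\]
This function is continuous, concave in $w$ and affine in $(\mu,q)$, and the
cube is compact. By the minimax theorem of \citet{Sion}, the infimum over
$\mathcal{C}$ and the maximum over $w$ commute. For fixed $w$, the infimum is
$3\sum_{\alpha}\phi_{a}(w_{\alpha})$ if $w$ is feasible in \eqref{eq:rho}, and
$-\infty$ otherwise. The deterministic thresholds in \eqref{eq:markov} thus
have infimum $3n\rho_{a}(\calP,s)$. Letting them decrease to this value gives
$\Prob[A_{j,t}^{\pm}>3\rho_{a}(\calP,s)]\leq\delta/(2J)$. A union bound and
\eqref{eq:decomp} finish the proof.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:mean}}

Theorem~\ref{thm:upper} bounds the $(1-\delta)$-quantile of
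$\calE_{t}(a,\hj_{t})_{+}$. Integrate over $\delta\in(0,1)$. Since
$\rho_{a}(\calP,\cdot)$ is concave and
$\int_{0}^{1}\log(2J/\delta)\,d\delta=\log(2eJ)$, Jensen's inequality gives the
first bound. Next, every feasible $w$ in \eqref{eq:rho} has average at most
$s/m$. By concavity of $\phi_{a}$,
\begin{equation}
  \label{eq:jensen}
  \rho_{a}(\calP,s)\leq\phi_{a}(\min\{1,s/m\}),
\end{equation}
which gives the second bound.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $s:=\log(2J/\delta)/t$, let $w^{\star}$ attain the maximum in
\eqref{eq:rho}, and set $w:=w^{\star}/\iota$. By concavity,
\begin{equation}
  \label{eq:w}
  \frac{1}{n}\sum_{\alpha}\phi_{a}(w_{\alpha})\geq\frac{\rho_{a}(\calP,s)}{\iota}.
\end{equation}

\paragraph*{Step 1: a Gaussian shift.}

In each model we find a Euclidean space $E$, unit vectors $e_{\alpha}\in E$ and
a vector $c\in E$ such that
\begin{equation}
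  \label{eq:shift}
  \|c\|^{2}\leq s\quad\text{and}\quad
  \langle e_{\alpha},c\rangle\geq\sqrt{w_{\alpha}}\text{ for all }\alpha.
\end{equation}
They will have a further property. Let $U_{j,\tau}$ be independent Gaussian
vectors of $E$, with identity covariance and any means. If $\bar{Z}_{\tau}$ is
empty and each $O_{\alpha,\tau}$ is a function of
$(\langle e_{\alpha},U_{j,\tau}\rangle)_{j\leq J}$, then the law of the data
belongs to the model.

\textit{Model (i).} We have $\langle q,w\rangle\leq s$ for all
$q\in\calQ(\calG)$. By linear programming duality, there are numbers
$y_{C}\geq0$, indexed by the cliques $C$ of $\calG$, with $\sum_{C}y_{C}\leq s$
and $Y_{\alpha}:=\sum_{C\ni\alpha}y_{C}\geq w_{\alpha}$. Let $E$ have one
coordinate per clique. Take $c:=(\sqrt{y_{C}})_{C}$ and
$e_{\alpha}:=(\sqrt{y_{C}/Y_{\alpha}}\,\1\{\alpha\in C\})_{C}$. If
$Y_{\alpha}=0$, let $e_{\alpha}$ be the basis vector of the clique $\{\alpha\}$
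instead. Then $\langle e_{\alpha},c\rangle=\sqrt{Y_{\alpha}}$, so
\eqref{eq:shift} holds. Nonadjacent sites have vectors with disjoint supports,
so $\calG$ is a dependency graph.

\textit{Model (ii).} The semidefinite program
$\max_{p\in\calP(\Sigma)}\langle p,w\rangle$ is strictly feasible and has value
at most $s$. Its dual optimum is therefore attained, with the same value. This
gives a matrix $M\succeq0$ with $\mathrm{tr}(M)\leq s$ and
$(\Sigma^{1/2}M\Sigma^{1/2})_{\alpha\alpha}\geq w_{\alpha}$ for all $\alpha$.
Let $E$ be the space of $n\times n$ matrices with the Frobenius inner product,
and let $c:=M^{1/2}$. Row $\alpha$ of $\Sigma^{1/2}c$ can be written
$l_{\alpha}\nu_{\alpha}^{\top}$, with $\nu_{\alpha}$ a unit vector and
$l_{\alpha}\geq\sqrt{w_{\alpha}}$. Set
$e_{\alpha}:=\Sigma^{1/2}\1_{\alpha}\nu_{\alpha}^{\top}$, where $\1_{\alpha}$
is the basis vector at $\alpha$. Then
$\|e_{\alpha}\|^{2}=\Sigma_{\alpha\alpha}=1$ and
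$\langle e_{\alpha},U\rangle=\1_{\alpha}^{\top}\Sigma^{1/2}U\nu_{\alpha}$ for
all $U\in E$, which gives \eqref{eq:shift}. The latent matrix $X_{\tau}$ is the
concatenation over $j$ of the matrices
$\Sigma^{1/2}(U_{j,\tau}-\Exp[U_{j,\tau}])$.

\textit{Model (iii).} Since $\1_{\alpha}\in\calP$, we have
$u_{\alpha}:=\sqrt{w_{\alpha}/s}\leq1$. In $E:=\bbR\times\bbR^{\calA}$, take
$c:=(\sqrt{s},0)$ and
$e_{\alpha}:=(u_{\alpha},\sqrt{1-u_{\alpha}^{2}}\,\1_{\alpha})$. Then
\eqref{eq:shift} holds. The data have a latent Gaussian field whose correlation
matrix is the Gram matrix $\Sigma\preceq uu^{\top}+I$ of the $e_{\alpha}$. For
$p\in\calP$,
\[
  \diag(p)^{1/2}\,\Sigma\,\diag(p)^{1/2}\preceq(\langle p,w\rangle/s+1)I\preceq2I.
\]
By \eqref{eq:gauss}, $p/2$ is admissible.

\paragraph*{Step 2: the selection problem.}

If $w_{\alpha}>0$, let $\sigma_{\alpha}:=\psi_{a}(w_{\alpha})/\sqrt{w_{\alpha}}$
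and $\eta_{\alpha}:=\min\{b,\psi_{a}(w_{\alpha})/a\}$, with $\eta_{\alpha}:=b$
when $a=0$. If $w_{\alpha}=0$, let $\sigma_{\alpha}:=\eta_{\alpha}:=0$. Both
numbers are at most $b$, and
\begin{equation}
  \label{eq:scales}
  \max\{\sigma_{\alpha}^{2},\eta_{\alpha}^{2}\}\leq\gamma\eta_{\alpha}^{\beta}.
\end{equation}
Indeed,
$\eta_{\alpha}^{2}\leq b^{2-\beta}\eta_{\alpha}^{\beta}\leq\gamma\eta_{\alpha}^{\beta}$.
This also bounds $\sigma_{\alpha}^{2}$ when $\eta_{\alpha}\in\{0,b\}$.
Otherwise $\eta_{\alpha}=\psi_{a}(w_{\alpha})/a$, and the bound on
$\sigma_{\alpha}^{2}$ is a rearrangement of
$\psi_{a}(w_{\alpha})^{2-\beta}\leq\gamma w_{\alpha}/a^{\beta}$.

Under $\Prob_{i}$, let the $U_{j,\tau}$ be independent, with law $N(0,I)$ for
$j=i$ and $N(c/3,I)$ for $j\neq i$. The observation
$O_{\alpha,\tau}\in\bbR^{J}$ has coordinates
\[
  O_{\alpha,\tau}^{(j)}:=\frac{\eta_{\alpha}}{320}
  +\frac{\sigma_{\alpha}}{20}\sign\langle e_{\alpha},U_{j,\tau}\rangle.
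\]
Let $\Theta:=\{0,1,\ldots,J\}$, $\theta^{\circ}:=0$, $\ell(0):=0$ and
$\ell(j)(o):=o^{(j)}$. Algorithm $j$ always outputs $j$, and the summary is
empty. By Step~1, each $\Prob_{i}$ belongs to the model.

The standard normal density exceeds $3/8$ on $[-1/3,1/3]$. So by
\eqref{eq:shift}, the sign above has mean at least $\sqrt{w_{\alpha}}/4$ when
$j\neq i$. Thus, under $\Prob_{i}$,
\[
  h_{i,\alpha,\tau}=\frac{\eta_{\alpha}}{320},\qquad
  h_{j,\alpha,\tau}\geq\frac{\eta_{\alpha}}{320}+\frac{\psi_{a}(w_{\alpha})}{80}
  \quad(j\neq i).
\]
Moreover $|O_{\alpha,\tau}^{(j)}|\leq17b/320$. By \eqref{eq:scales} and
$17^{2}\leq320$,
\[
  \big(O_{\alpha,\tau}^{(j)}\big)^{2}
  \leq\Big(\frac{17}{320}\Big)^{2}\gamma\eta_{\alpha}^{\beta}
  \leq\gamma\Big(\frac{\eta_{\alpha}}{320}\Big)^{\beta}
  \leq\gamma h_{j,\alpha,\tau}^{\beta}\quad\text{for all }j.
\]
This proves \textbf{\ref{B2}}, \textbf{\ref{B3}} and EBC's A3--A5. Their A2
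holds because $0$ minimizes every risk and the summary is empty.

Now $a\eta_{\alpha}\leq\psi_{a}(w_{\alpha})$. Also $\gamma\geq b^{2-\beta}$ and
$a\leq1$ give $bw\leq\psi_{a}(w)$ on $[0,1]$, that is,
$\phi_{a}\leq2\psi_{a}$. By \eqref{eq:w}, every $j\neq i$ therefore satisfies,
under $\Prob_{i}$,
\[
  \calE_{t}(a,j)\geq\frac{1}{n}\sum_{\alpha}
  \Big(\frac{\psi_{a}(w_{\alpha})}{80}-\frac{2a\eta_{\alpha}}{320}\Big)
  \geq\frac{1}{160n}\sum_{\alpha}\psi_{a}(w_{\alpha})
  \geq\frac{\rho_{a}(\calP,s)}{320\,\iota}.
\]

\paragraph*{Step 3: no selector finds $i$.}

It remains to show that $\max_{i}\Prob_{i}[\check{j}\neq i]>\delta$. We may let
the selector see all $U_{j,\tau}$ with $\tau\leq t$. Let $K:=t\|c\|^{2}/9$ and
$T:=\max\{J,1/\delta\}\geq8$. Since $2J/\delta\leq2T^{2}<T^{3}$,
\eqref{eq:shift} gives $e^{K}<T^{1/3}$.

Suppose first that $T=J$. Let $\Prob_{0}$ be the law under which every
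$U_{j,\tau}$ has mean $c/3$, and let $L_{i}$ be the likelihood ratio of
$\Prob_{i}$ to $\Prob_{0}$ up to time $t$. Then $\Exp_{0}[L_{i}^{2}]=e^{K}$, so
\[
  \frac{1}{J}\sum_{i}\Prob_{i}[\check{j}=i]=\frac{1}{J}\Exp_{0}[L_{\check{j}}]
  \leq\frac{1}{J}\Big(\sum_{i}\Exp_{0}[L_{i}^{2}]\Big)^{1/2}
  =\sqrt{e^{K}/J}\leq J^{-1/3}\leq\frac12.
\]
Hence some $i$ has error probability at least $1/2>\delta$.

Suppose now that $T=1/\delta$. Up to time $t$, the relative entropy of
$\Prob_{1}$ with respect to $\Prob_{2}$ is $K$. The Bretagnolle--Huber
inequality \citep[Lemma~2.6]{Tsybakov} gives
\[
  \Prob_{1}[\check{j}\neq1]+\Prob_{2}[\check{j}=1]\geq e^{-K}/2
  >\delta^{1/3}/2\geq2\delta.
\]
One of the two error probabilities thus exceeds $\delta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pair}}

Let $\Gamma:=a_{1}^{2}/a_{2}$. By \eqref{eq:convex},
$0\leq D(\theta,\theta')\leq a_{1}|\theta-\theta'|/2$, and hence
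$|\theta-\theta'|\leq4a_{1}/a_{2}$. Fix $(i,j,k)$. For each $(\alpha,\tau)$,
write $\theta_{j}$ for $\theta_{j,\tau-1}$, evaluate all functions at
$(O_{\alpha,\tau},Z_{\alpha,\tau})$, and define
\[
  g_{\alpha,\tau}:=\frac{D(\theta_{j},\theta_{i})+D(\theta_{k},\theta_{i})}{2},\qquad
  W_{\alpha,\tau}:=\ell\Big(\frac{\theta_{j}+\theta_{k}}{2}\Big)-\ell(\theta_{i})
  +g_{\alpha,\tau}.
\]
Then
$|W_{\alpha,\tau}|\leq\frac34a_{1}(|\theta_{j}-\theta_{i}|+|\theta_{k}-\theta_{i}|)\leq6\Gamma$,
and
\[
  W_{\alpha,\tau}^{2}\leq\tfrac98a_{1}^{2}
  \big((\theta_{j}-\theta_{i})^{2}+(\theta_{k}-\theta_{i})^{2}\big)
  \leq18\Gamma g_{\alpha,\tau}.
\]
Apply Lemma~\ref{lem:ville} to $\Exp_{\tau}[W_{\alpha,\tau}]-W_{\alpha,\tau}$,
with $b=12\Gamma$, $u=1/(18\Gamma)$ and $L=\log(J^{3}/\delta)$. With
probability at least $1-\delta$, for all $t$ and all $(i,j,k)$,
\[
  \widetilde{R}_{jk,t}-\widetilde{R}_{i,t}
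  =\frac{1}{tn}\sum_{\tau\leq t}\sum_{\alpha}\Exp_{\tau}[W_{\alpha,\tau}-g_{\alpha,\tau}]
  \leq\frac{1}{tn}\sum_{\tau\leq t}\sum_{\alpha}W_{\alpha,\tau}+\frac{18\Gamma L}{tm}.
\]
Expanding $D$ shows that the average of the $W_{\alpha,\tau}$ equals
\[
  \widehat{R}_{jk,t}+\frac{\widehat{R}_{j,t}+\widehat{R}_{k,t}}{4}
  -\frac{\widehat{R}_{i,t}+\widehat{R}_{ji,t}+\widehat{R}_{ki,t}}{2}
  =\frac{2Q_{t}(j,k)-Q_{t}(j,i)-Q_{t}(k,i)}{4}.
\]
At $(j,k)=(j_{t},k_{t})$ this is nonpositive for every $i$.\hfill$\square$

\subsection{Proofs of Propositions~\ref{prop:discs} and~\ref{prop:degrees}}

\begin{proof}[Proof of Proposition~\ref{prop:discs}]
  We use the usual sector argument for disc graphs. Order the cities by
  nonincreasing radius. Fix a city $\alpha$ of radius $r$, and divide the plane
  into six sectors of angle $\pi/3$ around its center. Take two earlier discs,
  of radii $r_{1},r_{2}\geq r$, that meet the disc of $\alpha$ and are centered
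  in the same sector. The distance between their centers is at most the larger
  of their distances to the apex, hence at most
  $\max\{r_{1},r_{2}\}+r\leq r_{1}+r_{2}$. So these discs meet. It follows that
  $\alpha$ and its earlier neighbors are covered by seven cliques: one per
  sector, and the federation of $\alpha$.

  Let $q\in\calQ(\calG)$. Its sum over $\alpha$ and its earlier neighbors is at
  most $7$. We can therefore choose, in order, measurable sets
  $I_{\alpha}\subset[0,1]$ of measure $q_{\alpha}/7$, each disjoint from the
  sets of the earlier neighbors. For $V$ uniform on $[0,1]$, the set
  $\{\alpha:V\in I_{\alpha}\}$ is independent, and its indicator vector has
  mean $q/7$. Hence $q/7\in\calP(\calG)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degrees}]
  By Appendix~\ref{app:holder}, a feasible $w$ satisfies
  $\sum_{\alpha}w_{\alpha}/d_{\alpha}\leq s$. For any $\beta'\in[0,1]$,
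  H\"older's inequality gives
  \[
    \frac{1}{n}\sum_{\alpha}w_{\alpha}^{1/(2-\beta')}
    =\frac{1}{n}\sum_{\alpha}\Big(\frac{w_{\alpha}}{d_{\alpha}}\Big)^{1/(2-\beta')}
    d_{\alpha}^{1/(2-\beta')}
    \leq\Big(\frac{\bar{d}_{\beta'}s}{n}\Big)^{1/(2-\beta')}.
  \]
  For the first claim take $\beta'=0$ and use $\phi_{0}(w)\leq2b\sqrt{w}$. For
  the second take $\beta'=\beta$ and use
  $\phi_{a}(w)\leq2\psi_{a}(w)\leq2(\gamma w/a^{\beta})^{1/(2-\beta)}$.
\end{proof}

\end{document}
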